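\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,enumitem,hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\CZ}{\mathrm{CZ}}
\newcommand{\bA}{\mathsf{A}}
\newcommand{\bB}{\mathsf{B}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{Two Fourier Ranks per Entangling Gate in Variational Quantum Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A variational quantum circuit (VQC) with one feature per qubit and no entangling gates has rank-one Fourier coefficient tensors. This detects some targets that need entanglement, but does not say how many gates they need. We extend the constraint to any number of CX gates and prove a matching converse, with depth and readout weights unrestricted. First, $k$ gates on a qubit impose a hierarchy of rank bounds, each of them sharp, whose lowest member implies the rank-one constraint. Second, $k$ gates approximate every target of rank $2k+1$ to any accuracy, and almost no target of rank $2k+2$ and large degree. On two qubits the cost of rank $r$ is therefore exactly $\lfloor r/2\rfloor$ gates, where Schmidt-rank arguments give only a logarithmic lower bound. On $N$ qubits the same law holds for the gates on any one qubit. We find the total count exactly for generic pairwise targets of even ranks, and within a factor of two for generic higher-order terms. Third, between two blocks of $s$ qubits each gate is asymptotically worth $4^s/2$ units of rank.
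\end{abstract}

\section{Introduction}

Choosing an ansatz for a learning task includes choosing how many entangling gates it has. These gates are usually the most expensive part of the circuit, so one would like to read their number from the target before training.

Seksaria, Desu, and Prabhakar~\cite{sdp} treat the case of no gates. Their Theorem~1 states that a product circuit has a Fourier coefficient tensor of rank at most one on every subset of qubits. The condition is necessary but not sufficient, and it says nothing once the circuit has one CX gate. This work gives the law for $k$ gates, in three parts.

\textbf{Representability.} A qubit that meets $k$ CX gates passes its feature to the output through only $2k+1$ angles, however often the feature is reuploaded. We turn this into sharp rank bounds on products of Fourier slices (Theorem~\ref{thm:rank}). We also give an explicit target of rank $r$ for which $\Omega(r/\log r)$ gates are needed to explain half of the variance (Sec.~\ref{sec:rep}).

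\textbf{Gate count.} All $2k+1$ angles can be used, so each gate buys exactly two units of rank. This is our main result (Theorem~\ref{thm:law}). At $k=0$ it characterises the functions of product circuits. We then bound the total number of gates on $N$ qubits, with no ancillas (Sec.~\ref{sec:count}).

\textbf{Block size.} When gates inside blocks of $s$ qubits are free, the rate of two per gate becomes $4^s/2$ per gate between the blocks (Sec.~\ref{sec:block}).

\section{Representability}
\label{sec:rep}

A qubit with few entangling gates forces polynomial relations among the Fourier slices of the output. This section counts those relations and derives lower bounds from them.

\subsection{Motivation}

Schuld, Sweke, and Meyer~\cite{schuld} identified the output of a VQC as a trigonometric polynomial. Casas and Cervera-Lierta~\cite{casas} observed that it factorises without entanglement, and Ref.~\cite{sdp} made this a rank condition. Shaya and Pira~\cite{shaya} study two qubits with a fixed $Z\otimes Z$ readout. They identify the functions approximable without entanglement, prove universality with unlimited entanglement, and bound the distance from product functions by the total entangling power. That bound saturates at one CX gate.

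For more gates, the usual measure is the Schmidt rank of the coefficients across a cut. Shin, Teo, and Jeong~\cite{shin} study it for VQCs, and Wang, Paul, and Fu~\cite{wang} bound it for polynomial decoders by counting monomials. It can grow exponentially with the number of gates, so it yields only logarithmic lower bounds on that number.

Several of our tools come from elsewhere. The count of Euler angles between CX gates is that of Shende, Markov, and Bullock~\cite{shende}. Mixed Hessians and algebraic dependence were used for distributed computation by Abelson~\cite{abelson} and by Luo and Tsitsiklis~\cite{luo}. Extracting a multilinear form as the leading term in a small parameter is the idea behind border rank~\cite{bini}.

\subsection{Setup and notation}

A circuit on $N\geq2$ qubits is a finite sequence of encodings $R_y(x_q)$ on qubit $q\in\{0,\ldots,N-1\}$, constant single-qubit gates, and CX gates, applied to $\ket0$. Its output is
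\begin{equation}
f(x)=\bra{\psi(x)}M\ket{\psi(x)},\qquad M=\sum_{\alpha\in\{0,1\}^N}w_\alpha Z^\alpha,
\end{equation}
where $Z^\alpha=\bigotimes_qZ^{\alpha_q}$ and the real weights $w_\alpha$ are arbitrary, as in Ref.~\cite{sdp}. Constant single-qubit gates turn CX into CZ, $R_y(x_q)$ into $R_z(\pm x_q)$, and the $Z$ readout into an $X$ readout. We use these forms freely.

A \emph{segment} is a product of encodings and constant gates on one qubit. Our lower bounds cover the layered circuits of Ref.~\cite{sdp}. Our constructions use segments with an even number of encodings, so padding with $(XR_y(x_q))^2=I$ puts them in layered form.

A \emph{target} is a real trigonometric polynomial $f^*(x)=\sum_\ell c(\ell)e^{i\ell\cdot x}$. The tensor $C^{(S)}$ collects the $c(\ell)$ for which $\{q:\ell_q\neq0\}=S$, and $f^*_S$ is the corresponding part of $f^*$. The mean squared error (MSE) is $\|f^*-f\|^2$ in $L^2(\T^N)$, with normalised measure. ``Almost every'' polynomial refers to Lebesgue measure on its coefficients.

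\begin{definition}[Gate cost]
A target is \emph{reachable} by a family of circuits if the infimum of the MSE over that family is zero. We write $K(f^*)$ for the least $k$ such that $f^*$ is reachable with at most $k$ CX gates in total. We define $K_q(f^*)$ in the same way, counting only the CX gates that act on qubit $q$.
\end{definition}

Fix $q$ and write $y$ for the other coordinates. A \emph{slice} of $f^*$ is a function $x_q\mapsto\int f^*(x_q,y)v(y)\,dy$, with $v$ a trigonometric polynomial.

\begin{definition}[Slice ranks]
For $d\geq1$, $h_q(d)$ is the dimension of the span of all products of at most $d$ slices, including the constant $1$. The \emph{rank at qubit $q$} is $r_q=h_q(1)-1$.
\end{definition}

Thus $r_q$ is the rank of the matrix $C_q$ of coefficients $c(\ell)$, with rows indexed by $\ell_q\neq0$ and columns by the other frequencies. Each mode unfolding of $C^{(S)}$ is a submatrix of some $C_q$. Hence $r_q\leq1$ for all $q$ implies $\rank C^{(S)}\leq1$ for all $S$.

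\subsection{Single-qubit factorisation}

Fix $k$ and angles $\omega=(\theta_0,\ldots,\theta_k,\phi_1,\ldots,\phi_k)$. Let $\V_d$ be the span of the functions
\begin{equation}
\prod_{t=1}^ke^{im_t\phi_t}\prod_{t=0}^k\sin^{n_t}(\theta_t/2)\cos^{2d-n_t}(\theta_t/2),
\label{eq:monomials}
\end{equation}
where the exponents are integers, $m_0=m_{k+1}=0$, and
\begin{equation}
|m_t-m_{t+1}|\leq n_t\leq2d-|m_t+m_{t+1}|,\qquad n_t\equiv m_t-m_{t+1}\pmod2.
\label{eq:range}
\end{equation}
These are linearly independent trigonometric polynomials of degree at most $d$ in each angle. Counting them gives
\begin{equation}
H_k(d):=\dim\V_d=\sum_{m\in\{-d,\ldots,d\}^k}\ \prod_{t=0}^k\big(d+1-\max(|m_t|,|m_{t+1}|)\big)\leq(2d+1)^k(d+1)^{k+1}.
\label{eq:H}
\end{equation}
The space $\V_1$ contains $1$. By the triangle inequality in Eq.~\eqref{eq:range}, a product of $d$ elements of $\V_1$ lies in $\V_d$.

\begin{lemma}[Angle count]
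\label{lem:angles}
If at most $k$ CX gates act on qubit $q$, then $f(x_q,y)=F_y(\omega(x_q))$ for some map $\omega$ into $\R^{2k+1}$ and real functions $F_y\in\V_1$ that depend continuously on $y$.
\end{lemma}
\begin{proof}
Write the gates as CZ, and add identity gates if there are fewer than $k$. At each $x_q$, write each of the $k+1$ segments on $q$ as $R_zR_yR_z$ up to a phase. An $R_z$ commutes with CZ and with $M$, and acts on $\ket0$ as a phase. The wire therefore reduces to $R_y(\theta_0)$ followed, for $t=1,\ldots,k$, by the $t$-th gate, $R_z(\phi_t)$ and $R_y(\theta_t)$. Let $F_y(\omega)$ be the output with these angles left free.

Let $a_t$ be the bit of qubit $q$ at the $t$-th gate, with $a_0=0$ and $a_{k+1}$ the final bit. Up to a phase, the state is
\begin{equation}
\sum_a\Gamma_a(\omega)\ket{a_{k+1}}\ket{\chi_{a_1\cdots a_k}(y)},\qquad
\Gamma_a=\prod_{t=1}^ke^{ia_t\phi_t}\prod_{t=0}^k\bra{a_{t+1}}R_y(\theta_t)\ket{a_t},
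\label{eq:paths}
\end{equation}
where the vectors $\chi$ do not depend on $\omega$. Since $M$ is diagonal, $F_y$ is a combination of the $\Gamma_a\overline{\Gamma_b}$ with $a_{k+1}=b_{k+1}$. Up to sign, each is Eq.~\eqref{eq:monomials} with $d=1$, $m_t=a_t-b_t$ and $n_t=|a_{t+1}-a_t|+|b_{t+1}-b_t|$. If $m_t=m_{t+1}=0$, then $n_t\in\{0,2\}$. Otherwise $n_t=|m_t-m_{t+1}|$. Both cases satisfy Eq.~\eqref{eq:range}.
\end{proof}

\subsection{Rank constraint}

\begin{theorem}[Rank constraint for $k$ gates]
\label{thm:rank}
If $K_q(f^*)\leq k$, then $h_q(d)\leq H_k(d)$ for every $d\geq1$. For every $k$, $d$ and $N\geq k+2$, some circuit with $k$ CX gates attains equality.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:angles}, each slice of a circuit output is $F\circ\omega$ with $F\in\V_1$. Products of at most $d$ slices then lie in $\V_d\circ\omega$, which proves the bound for outputs.

Now let outputs converge to $f^*$ in $L^2$. Choose $h=h_q(d)$ independent products of slices of $f^*$. The corresponding slices of the outputs converge in $L^2$, so along a subsequence they converge almost everywhere. Choose $h$ points of convergence at which the products for $f^*$ have a non-singular matrix of values. That matrix is also non-singular for late members of the subsequence, so $h\leq H_k(d)$. Appendix~\ref{app:sharp} gives the circuit that attains equality.
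\end{proof}

Since $H_0(1)=2$, the case $k=0$, $d=1$ reads $r_q\leq1$ and implies Theorem~1 of Ref.~\cite{sdp}. For $k=1,2,3$ the largest possible $r_q$ is $5$, $19$ and $67$, and it grows exponentially. Higher $d$ gives much more, because $H_k(d)$ grows only as $d^{2k+1}$.

\begin{corollary}[Unreachability witness]
\label{cor:witness}
If $K_q(f^*)\leq k$, then any $2k+2$ slices of $f^*$ satisfy a non-zero polynomial relation of degree less than $2^k(2k+2)!$.
\end{corollary}
\begin{proof}
Put $n=2k+2$ and $d+1=2^kn!$. The number of monomials of degree at most $d$ in $n$ variables is $\binom{d+n}{n}>(d+1)^n/n!=2^k(d+1)^{2k+1}\geq H_k(d)$.
\end{proof}

For example, take an integer $\lambda\geq2^rr!$ and
\begin{equation}
f^*=\sum_{j=1}^r\cos(\lambda^jx_0)\cos(\lambda^jx_1).
\label{eq:explicit}
\end{equation}
Monomials in the slices $\cos(\lambda^jx_0)$ with exponents below $\lambda$ have distinct highest frequencies, so they are independent. Corollary~\ref{cor:witness} then rules out $2k+2\leq r$, and $K(f^*)\geq\lfloor r/2\rfloor$. Generic targets show the same behaviour at much lower degree.

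\begin{proposition}[Generic targets]
\label{prop:generic}
Fix a target $f_0$ and linearly independent real trigonometric polynomials $v_1(y),\ldots,v_n(y)$. Let $2k+1<n$. For almost every choice of real mean-zero $u_1,\ldots,u_n$ of degree at most $D$, the target $f^*=f_0+\sum_iu_i(x_q)v_i(y)$ is not reachable
\begin{enumerate}[label=(\roman*)]
\item with at most $k$ CX gates on $q$, if $2D>nH_k(1)$;
\item with at most $k$ CX gates on $q$ and at most $K$ in total, if $2D>n(4K+N)+2^N$.
\end{enumerate}
\end{proposition}
\begin{proof}
For points $a_1,\ldots,a_{2D}\in\T$ and $b_1,\ldots,b_n\in\T^{N-1}$, call $(f(a_j,b_l))_{j,l}$ a sample matrix of $f$. In case (i), Lemma~\ref{lem:angles} describes a sample matrix of an allowed circuit by $2k+1$ angles per row and $H_k(1)$ real coefficients per column. In case (ii), fix the ordered list of gate positions and apply the same Euler reduction on every qubit. This leaves at most $2k+1$ angles per row, at most $4K+N$ angles per column, and $2^N$ weights.

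In both cases the $2Dn$ entries are fixed polynomials in the coefficients or weights and in the sines and cosines of the angles. There are fewer than $2Dn$ parameters, so the entries are algebraically dependent. Hence a non-zero polynomial $P$ vanishes on all sample matrices of allowed circuits, for all choices of points. In case (ii) we multiply the polynomials of the finitely many lists.

If $f^*$ is reachable, some sequence of outputs converges to it almost everywhere. So $P$ vanishes on the sample matrix of $f^*$ for almost every choice of points, and by continuity for every choice. Choose the $b_l$ so that $(v_i(b_l))$ is invertible, and the $a_j$ so that values there determine a mean-zero polynomial of degree at most $D$. The map from $(u_i)$ to the sample matrix is then an affine bijection onto $\R^{2D\times n}$, and the zero set of $P$ has measure zero.
\end{proof}

The obstruction survives a constant relative error, at the loss of a logarithm.

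\begin{proposition}[MSE lower bound]
\label{prop:mse}
Let $f^*=2\sum_{j=1}^r\cos(2^jx_0)\cos(2^jx_1)$, so that $\|f^*\|^2=r$. Every circuit with at most $k$ CX gates on qubit $0$ has
\begin{equation}
\|f^*-f\|^2\geq r-8(2k+1)\ln(30r).
\end{equation}
\end{proposition}
The proof is in Appendix~\ref{app:mse}. For $2k+1\leq r$, the construction of the next section approaches an MSE of $r-(2k+1)$.

\section{Gate count}
\label{sec:count}

A CZ gate whose axes are slightly tilted adds a product of two complex functions to the amplitude of $\ket{11}$. The real part of that product has rank two. This section uses such gates to meet the lower bounds of Sec.~\ref{sec:rep}. All error terms are uniform in $x$.

\subsection{Tilted gates}

For a complex polynomial $u(x)=\sum_{|n|\leq D}\hat u_ne^{inx}$ and real $\tau$, define the \emph{tilt}
\begin{equation}
T_\tau[u]=\prod_{n=-D}^DR_z(nx)\exp\!\big(\tau\hat u_n\ket1\!\bra0-\tau\overline{\hat u_n}\ket0\!\bra1\big)R_z(-nx).
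\end{equation}
After merging adjacent rotations it is a segment with $4D$ encodings. It satisfies
\begin{equation}
T_\tau[u]=I+\tau\big(u\ket1\!\bra0-\bar u\ket0\!\bra1\big)+O(\tau^2),\qquad ZT_\tau[u]Z=T_{-\tau}[u].
\label{eq:tilt}
\end{equation}
With $T=T_\tau[u]$ and $T'=T_{\tau'}[v]$ on two qubits, the \emph{tilted gate} is
\begin{equation}
G=(T\otimes T')^\dagger\,\CZ\,(T\otimes T')=I-2\ket\xi\!\bra\xi\otimes\ket{\xi'}\!\bra{\xi'},
\label{eq:gate}
\end{equation}
where $\ket\xi=T^\dagger\ket1=\ket1+\tau\bar u\ket0+O(\tau^2)$, and likewise for $\xi'$. It costs one CX gate.

Tilts also give universality on a set of qubits whose gates are not counted. The argument is the standard one from Lie-algebraic control; Ref.~\cite{shaya} proves a related statement for two qubits.

\begin{lemma}[Free blocks]
\label{lem:free}
Let $\bB$ be a set of qubits and $J:\T^{\bB}\to\mathfrak{su}(2^{|\bB|})$ a continuous map. Then $e^{J}$ is a uniform limit of circuits on $\bB$.
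\end{lemma}
\begin{proof}
Consider the uniform closure of the group generated by tilts and constant gates on $\bB$. Let $\mathfrak L$ be the set of continuous $J$ with $e^{tJ}$ in this closure for all real $t$. The Trotter product and commutator formulas converge uniformly on bounded sets, so $\mathfrak L$ is a closed real Lie algebra. For real $u$, the limit of $T_{t/n}[u]^n$ shows that $u(x_q)\,iY_q\in\mathfrak L$. Every constant unitary is a product of CX and single-qubit gates~\cite{barenco}, and the conjugates of $iY_q$ span $\mathfrak{su}$. So $\mathfrak L$ contains $u(x_q)\,\mathfrak{su}$. Commutators multiply the scalar factors and span $\mathfrak{su}$, so $\mathfrak L$ contains all $\mathfrak{su}$-valued trigonometric polynomials. These are dense.
\end{proof}

\subsection{Rank law}

\begin{theorem}[Two ranks per gate]
\label{thm:law}
\leavevmode
\begin{enumerate}[label=(\alph*)]
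\item A target is the output of a circuit without CX gates if and only if $r_q\leq1$ for every $q$.
\item Every target satisfies
\begin{equation}
K(f^*)\leq\left\lfloor\frac{\max(r_0,r_1)}2\right\rfloor\quad(N=2),\qquad
K_q(f^*)\leq\left\lfloor\frac{r_q}2\right\rfloor\quad(N\geq3).
\end{equation}
\item Both bounds are equalities, with value $\lfloor r/2\rfloor$, for almost every $f^*=\sum_{i=1}^ru_i(x_q)v_i(y)$ with real mean-zero factors of degree at most $D$ in each variable. Here $D>r^2$ suffices for $N=2$, and $D\geq r3^r$ for $N\geq3$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Necessity is Theorem~\ref{thm:rank}. Conversely, the slices at $q$ lie in $\mathrm{span}(1,g_q)$ for a real trigonometric polynomial with $|g_q|\leq1$. The orthogonal projections onto these spaces act on different variables and each fixes $f^*$. Hence $f^*=\sum_\alpha w_\alpha\prod_qg_q^{\alpha_q}$ with real $w_\alpha$. By the Fej\'er--Riesz theorem, $(1+g_q)/2=|P|^2$ and $(1-g_q)/2=|Q|^2$ for polynomials $P,Q$ in $e^{ix_q}$. Yu et al.~\cite[Lemma~3]{yu} show that for any such polynomials with $|P|^2+|Q|^2=1$, a segment with an even number of encodings prepares $P\ket0+\bar Q\ket1$. This state has $\langle Z\rangle=g_q$.

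(b) We first reach $\sum_{i=1}^{2k+1}u_i(x_0)v_i(x_1)$ with $k$ gates, for any real trigonometric polynomials $u_i,v_i$. For $t=1,\ldots,k$, apply the tilted gate $G_t$ with $\tau'=\tau$ and with polynomials
\begin{equation}
\tilde u_t=(-1)^{k-t+1}(u_{2t-1}+iu_{2t}),\qquad \tilde v_t=v_{2t-1}-iv_{2t}.
\end{equation}
By Eq.~\eqref{eq:gate},
\begin{equation}
G_t\ket{00}=\ket{00}-2\tau^2\tilde u_t\tilde v_t\ket{11}+O(\tau^3),\qquad G_t\ket{11}=-\ket{11}+O(\tau).
\end{equation}
After the $k$ gates the state is $\ket{00}+2\tau^2z\ket{11}+O(\tau^3)$, where $\re z=\sum_{i\leq2k}u_iv_i$. Now apply $T_\tau[u_{2k+1}]\otimes T_\tau[v_{2k+1}]$ and measure $X\otimes X$. For real $u$, Eq.~\eqref{eq:tilt} gives $\bra0T_\tau[u]^\dagger XT_\tau[u]\ket0=2\tau u+O(\tau^2)$. The $\ket{00}$ component thus contributes $4\tau^2u_{2k+1}v_{2k+1}$ to leading order, and its cross terms with $\ket{11}$ contribute $4\tau^2\re z$. So
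\begin{equation}
\frac{\langle X\otimes X\rangle}{4\tau^2}=\sum_{i=1}^{2k+1}u_iv_i+O(\tau).
\label{eq:inner}
\end{equation}

Let $N=2$ and $r_0,r_1\leq2k+1$. Then $f^*=c+a\cdot u+b\cdot v+u^{\mathsf T}\Lambda v$, with real vectors $u(x_0),v(x_1)$ of $2k+1$ polynomials and constants $c,a,b,\Lambda$. If $\Lambda$ is invertible, $f^*$ differs from $(u+\Lambda^{-\mathsf T}b)\cdot(\Lambda v+a)$ by a constant, which the readout supplies. Eq.~\eqref{eq:inner} then applies. Invertible matrices are dense, and limits of reachable targets are reachable.

Let $N\geq3$ and $r_q\leq2k+1$. Then $f^*=g(y)+\sum_{i=1}^{2k+1}u_i(x_q)v_i(y)$ with real factors. Run the construction on $q$ and a second qubit, replacing each tilt $T_\tau[v]$ on the second qubit by $\exp(\tau v(y)\ket1\!\bra0-\tau\overline{v(y)}\ket0\!\bra1)$. On a third qubit apply $R_y(\arccos(g(y)/c))$ with $c>\max|g|$, and add $cZ$ on that qubit to the readout. At fixed $\tau$, Lemma~\ref{lem:free} approximates all these unitaries without touching $q$.

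(c) For almost every choice, the $u_i$ are independent and so are the $v_i$. The ranks in (b) then equal $r$. Suppose $k<\lfloor r/2\rfloor$, so that $2k+2\leq r$. For $N=2$, Proposition~\ref{prop:generic}(ii) applies, since $r(4k+2)+4\leq2r^2$. For $N\geq3$, part (i) applies, since $H_k(1)\leq2\cdot6^k<3^r$. Fubini's theorem over the $v_i$ completes the proof.
\end{proof}

In particular, the target of Eq.~\eqref{eq:explicit} costs exactly $\lfloor r/2\rfloor$ gates. For factors of degree $D\geq1$, the circuit behind Eq.~\eqref{eq:inner} has depth $O((k+1)D)$ at every accuracy. Conjugation by $Z\otimes Z$ shows that $\langle X\otimes X\rangle$ is even in $\tau$, so the error there is in fact $O(\tau^2)$. For fixed factors, a uniform error $\delta$ needs a readout weight $O(1/\delta)$.

\subsection{Total count}

For $N\geq3$, Theorem~\ref{thm:law} minimises the gates on one qubit at a time. We now count all of them. For each $S$ with $|S|\geq2$, take a decomposition
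\begin{equation}
f^*_S=\sum_{j=1}^{R_S}\re\prod_{q\in S}u_{S,j,q}(x_q)
\label{eq:terms}
\end{equation}
into complex mean-zero trigonometric polynomials. One can always take $R_S=\rank C^{(S)}$, the complex tensor rank. For $|S|=2$, pairing real terms as above gives $R_S=\lceil\frac12\rank C^{(S)}\rceil$.

\begin{theorem}[Total gate count]
\label{thm:total}
Every target with decompositions~\eqref{eq:terms} has
\begin{equation}
K(f^*)\leq K_+:=\sum_{|S|\geq2}(|S|-1)R_S.
\end{equation}
Fix the $R_S$ and the parts $f_S^*$ with $|S|\leq1$, and let $D\geq K_+(4K_++N)+2^N$. For almost every choice of factors of degree at most $D$,
\begin{equation}
K(f^*)\geq\frac12\sum_{|S|\geq2}|S|R_S.
\end{equation}
If only pairs occur, the two bounds agree, and almost every such target has $K(f^*)=\frac12\sum_{|S|=2}\rank C^{(S)}$.
\end{theorem}
\begin{proof}
\emph{Lower bound.} The terms that contain $q$ form a sum of $n=2\sum_{S\ni q}R_S\leq2K_+$ real products $u_i(x_q)v_i(y)$. The $v_i$ are, up to sign, the real and imaginary parts of $\prod_{p\in S\setminus\{q\}}u_{S,j,p}$. They are independent when $u_{S,j,p}=e^{ijx_p}$, and hence for almost every choice. A target reachable with $K\leq K_+$ gates is reachable with one fixed list of gate positions, since there are finitely many lists. For almost every target, Proposition~\ref{prop:generic}(ii) forces that list to have at least $\sum_{S\ni q}R_S$ gates on each $q$. Summing over $q$ counts every gate twice.

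\emph{Scales.} The construction stores $f_S^*$ in the amplitude $\psi_S$ of the basis state $\ket S$ with ones on $S$. Different powers of a small $\epsilon>0$ keep the terms from mixing. Number all terms of Eq.~\eqref{eq:terms} by $j=1,\ldots,m$, with factors $u_{jq}$ and supports $S_j$ of non-increasing size $n_j$. Put
\begin{equation}
W(n)=3N^2-(N+1-n)^2,\quad \eta_j=2(N+1-n_j)+\frac j{m+1},\quad \mu_j=W(n_j)-(n_j-2)\eta_j.
\end{equation}
The $\eta_j$ are positive and strictly increasing. Each lies strictly between $W(n_j+1)-W(n_j)$ and $W(n_j)-W(n_j-1)$. By concavity of $W$, every integer $n$ satisfies
\begin{equation}
\mu_j+(n-2)\eta_j\geq W(n),\qquad\text{with equality only at }n=n_j.
\label{eq:tangent}
\end{equation}
Thus $\mu_j\geq W(2)>W(1)=2N^2$, so both $\mu_j/2$ and $W(1)$ exceed every $\eta_i$. Also $2W(1)>W(n)$ for all $n$.

\emph{Circuit.} For each $j$ in turn, list $S_j$ as $q_1,\ldots,q_{n_j}$. Apply a \emph{seed}, the tilted gate on $(q_1,q_2)$ with $\tau=\tau'=\epsilon^{\mu_j/2}$ and polynomials $u_{jq_1},u_{jq_2}$. Then, for $i=3,\ldots,n_j$, apply a \emph{link}, the tilted gate on $(q_{i-1},q_i)$ with $\tau=0$, $\tau'=\epsilon^{\eta_j}$ and polynomial $u_{jq_i}$. After all terms, apply $T_q=T_{\epsilon^{W(1)}}[f^*_{\{q\}}]$ to each qubit. This uses $K_+$ CX gates.

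\emph{Amplitudes.} Links fix $\ket\emptyset$ exactly. Telescoping the product of gates and using Eq.~\eqref{eq:gate} therefore gives
\begin{equation}
\ket\psi=\bigotimes_qT_q\ket0-2\sum_j\epsilon^{\mu_j}\big(u_{jq_1}u_{jq_2}+o(1)\big)\,U_j\ket{\{q_1,q_2\}}.
\label{eq:telescope}
\end{equation}
Here $q_1,q_2$ belong to term $j$, and $U_j$ consists of the factor $(T\otimes T')^\dagger$ of seed $j$ followed by all later gates. It follows that $\psi_\emptyset=1+o(1)$, that $\psi_{\{q\}}=\epsilon^{W(1)}(f^*_{\{q\}}+o(1))$, and that $\psi_S=O(\epsilon^{W(1)})$ for all $S\neq\emptyset$.

Let $|S|=n\geq2$. The first term of Eq.~\eqref{eq:telescope} contributes $O(\epsilon^{2W(1)})=o(\epsilon^{W(n)})$ to $\psi_S$. Expand $\bra SU_j\ket{\{q_1,q_2\}}$ as a sum over paths of basis states, treating each tilted gate as one step. Diagonal entries tend to $\pm1$. An entry that flips qubits is at most a constant times the product of their tilt parameters. So each flip costs $O(\epsilon^{\eta_j})$, and it costs $o(\epsilon^{\eta_j})$ unless a link of term $j$ makes it.

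A path to $S$ needs at least $n-2$ flips. By Eq.~\eqref{eq:tangent}, term $j$ contributes $o(\epsilon^{W(n)})$ unless $n=n_j$. If $n=n_j$, the only surviving path has exactly one flip at each of the $n_j-2$ links of term $j$, and it ends at $S_j$. Each link contributes $-2\epsilon^{\eta_j}(u_{jq_i}+o(1))$. Hence
\begin{equation}
\psi_S=\epsilon^{W(n)}\Big(\sum_{j:\,S_j=S}\pm2^{n-1}\prod_{q\in S}u_{jq}+o(1)\Big).
\end{equation}
The signs depend only on the gate positions. We cancel the constants $\pm2^{n-1}$ by rescaling the first polynomial of each seed.

\emph{Readout.} Let $X^S=\prod_{q\in S}X_q$ for $S\neq\emptyset$. Then
\begin{equation}
\langle X^S\rangle=\sum_{S'}\overline{\psi_{S'}}\,\psi_{S'\triangle S}=2\re\big(\overline{\psi_\emptyset}\,\psi_S\big)+O(\epsilon^{2W(1)})=2\epsilon^{W(|S|)}\big(f_S^*+o(1)\big).
\end{equation}
The output for the observable $f^*_\emptyset I+\frac12\sum_{S\neq\emptyset}\epsilon^{-W(|S|)}X^S$ converges uniformly to $f^*$.
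\end{proof}

\subsection{Pre-training diagnostic}

The diagnostic of Ref.~\cite{sdp} accepts a product ansatz whenever every $C^{(S)}$ has rank at most one. Its authors note that the subsets share per-qubit Fourier vectors, and this sharing can reverse the verdict. The target $\cos x_0\cos x_1+\sin x_0$ passes their test but has $r_0=2$. The target $\sum_{p\geq1}u_p(x_0)\cos x_p$ also passes, yet for generic $u_p$ of large degree it needs at least $\lfloor(N-1)/2\rfloor$ gates by Proposition~\ref{prop:generic}. Given the Fourier coefficients, the following procedure is valid for every target.
\begin{enumerate}
\item \emph{Test for a product ansatz.} Compute the ranks $r_q$. A product ansatz suffices exactly when all are at most one.
\item \emph{Bound the count from below.} For each $q$, find the least $k$ with $h_q(d)\leq H_k(d)$ at all tested degrees $d$. Half the sum of these numbers is a lower bound on $K(f^*)$.
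\item \emph{Build the circuit.} Decompose the tensors and apply Theorem~\ref{thm:total}. For a pairwise target with a budget of $k_S$ gates on each pair $S$, truncate the singular value decompositions. The infimum of the MSE is then at most $\sum_{|S|=2}\sum_{j>2k_S}\sigma_j(C^{(S)})^2$.
\end{enumerate}

\section{Block size}
\label{sec:block}

The rate of two per gate reflects the single qubit on each side. This section finds the rate for larger blocks. Split $N=2s$ qubits into blocks $\bA$ and $\bB$ of size $s$, and count only the CX gates between them. The \emph{cut rank} of a target is the least $r$ with $f^*=\sum_{i=1}^ru_i(x_\bA)v_i(x_\bB)$.

\begin{theorem}[Rate between blocks]
\label{thm:block}
With $k$ CX gates between the blocks, every target of cut rank at most $(k-s-4)\,4^s/2$ is reachable. Some target of cut rank $(k+2)\,4^s/2+1$ is not.
\end{theorem}
\begin{proof}
\emph{Unreachable target.} Move all gates inside the blocks to the end of the circuit. Each crossing CZ becomes $I-2P_t(x_\bA)\otimes Q_t(x_\bB)$, with projectors of rank $2^{s-1}$, and one unitary per block remains. Such projectors form a real algebraic manifold of dimension $4^s/2$. So each row or column of a sample matrix depends polynomially on a point of an algebraic manifold of dimension at most $p=(k+2)4^s/2$. For $n=p+1$ and large $D$, we have $(2D+n)p+4^s<2Dn$. The $2D\times n$ sample matrices therefore lie in an algebraic hypersurface. The proof of Proposition~\ref{prop:generic} now applies to targets $\sum_{i\leq n}u_iv_i$ that depend on one coordinate of each block.

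\emph{A circuit with a large mixed Hessian.} Assume $r=(k-s-4)4^s/2>0$. Spend $s$ gates on the maximally entangled state $\ket\Omega=2^{-s/2}\sum_j\ket j\ket j$, and put $\rho=\ket\Omega\!\bra\Omega$. Let $Z_\bA,Z_\bB$ act on the first qubit of each block, and let CZ act on these two qubits. For $t=1,\ldots,k-s$, apply $e^{-iB_t}$ on $\bB$, then CZ, then $e^{-iA_t}$ on $\bA$. The Hermitian matrices $A_t$ and $B_t$ anticommute with $Z_\bA$ and $Z_\bB$ respectively, so each ranges over a real space of dimension $4^s/2$. Let $\Phi(A,B)$ be the final expectation of $Z_\bA$.

Move the CZ gates to the end, where they commute with $Z_\bA$. The generators become $\tilde A_t=A_t\otimes Z_\bB^t$ and $\tilde B_t=Z_\bA^{t-1}\otimes B_t$. By the Jacobi identity, the $(t,t')$ block of $\partial_A\partial_B\Phi$ at the origin is the bilinear form
\begin{equation}
-\tr\big(Z_\bA[\tilde B_{t'},[\tilde A_t,\rho]]\big)-\mathbf 1_{t\geq t'}\bra\Omega[Z_\bA,[\tilde A_t,\tilde B_{t'}]]\ket\Omega.
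\end{equation}
The first part factors through the tangent space of pure states at $\rho$, so its total rank is at most $2\cdot4^s-2$. The second part is block triangular. Since $\tilde A_t$ anticommutes with both $\tilde B_t$ and $Z_\bA$, its diagonal blocks are
\begin{equation}
\pm4\bra\Omega Z_\bA^tA_t\otimes Z_\bB^tB_t\ket\Omega=\pm2^{2-s}\tr(A_tB_t^{\mathsf T}).
\end{equation}
They are non-degenerate, as $B_t=A_t^{\mathsf T}$ shows. So the mixed Hessian has rank at least $(k-s)4^s/2-2\cdot4^s+2=r+2$.

\emph{Extracting an inner product.} The function $\Phi$ is analytic and neither partial gradient vanishes identically. There is thus a nearby point $(A^0,B^0)$ where both are non-zero and the rank is still at least $r+2$. Let $\Phi_0$ be the value there. The level sets $\Phi(\cdot,B^0)=\Phi_0$ and $\Phi(A^0,\cdot)=\Phi_0$ are locally smooth hypersurfaces, and the mixed Hessian has rank at least $r$ on their tangent spaces.

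Choose smooth maps $A(u)$, $B(v)$ from a neighbourhood of $0\in\R^r$ into these hypersurfaces, with $A(0)=A^0$ and $B(0)=B^0$, that pull the mixed Hessian back to the identity. The function $\Phi(A(u),B(v))-\Phi_0$ vanishes when $u=0$ or $v=0$. Hence
\begin{equation}
\tau^{-2}\big(\Phi(A(\tau u),B(\tau v))-\Phi_0\big)=u\cdot v+O(\tau)
\end{equation}
on bounded sets. Substitute $u(x_\bA)$ and $v(x_\bB)$, and approximate the block unitaries by Lemma~\ref{lem:free}.
\end{proof}

\section{Conclusion}

The rank-one constraint is the first case of a law for any number of entangling gates. A qubit with $k$ CX gates obeys the sharp bounds $h_q(d)\leq H_k(d)$ (Theorem~\ref{thm:rank}). It can carry any target of rank $2k+1$, and almost no target of higher rank and large degree (Theorem~\ref{thm:law}). The law fixes the total count for generic pairwise targets of even ranks (Theorem~\ref{thm:total}), and its rate becomes $4^s/2$ between blocks (Theorem~\ref{thm:block}).

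Three questions remain open. For terms on three or more qubits, our bounds on the total count differ by a factor below two. Proposition~\ref{prop:mse} loses a logarithm. Finally, our lower bounds hold for all readouts, but our constructions need weights that grow as the error falls, and large weights cost shots. We have not determined the best trade-off between gates and shots.

\appendix

\section{Sharpness of the rank constraint}
\label{app:sharp}

This appendix proves the equality in Theorem~\ref{thm:rank}, for $q=0$.

\textit{Paths span $\V_1$}: Take exponents $(m,n)$ allowed at $d=1$. Where $m_t\neq0$, the bits $a_t,b_t$ with $a_t-b_t=m_t$ are forced. Along a run of zeros of $m$ we have $a_t=b_t$, and keeping or flipping this bit from one place to the next gives $n_t=0$ or $2$. All other $n_t$ are forced by $m$. So every basis function of $\V_1$ is some $\pm\Gamma_a\overline{\Gamma_b}$ with $a_{k+1}=b_{k+1}$.

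\textit{Products span $\V_d$}: Take $(m,n)$ allowed at degree $d$. For $i=1,\ldots,d$, let $m_t^{(i)}$ be the sign of $m_t$ if $|m_t|\geq i$, and zero otherwise. These sum to $m_t$. For $i\leq\max(|m_t|,|m_{t+1}|)$, put $n_t^{(i)}=|m^{(i)}_t-m^{(i)}_{t+1}|$. These sum to $|m_t-m_{t+1}|$. Each remaining $n_t^{(i)}$ may be $0$ or $2$, which gives every total allowed by Eq.~\eqref{eq:range}. So each basis function of $\V_d$ is a product of $d$ basis functions of $\V_1$.

\textit{Circuit}: On qubit $0$, take the $2k+1$ angles to be $\lambda x_0,\ldots,\lambda^{2k+1}x_0$ with $\lambda=2d+2$. This substitution is injective on $\V_d$. The $t$-th CZ joins qubit $0$ to qubit $t$, which undergoes $R_y(\alpha)$, the CZ, $R_z(\beta)$ and $R_y(\gamma)$. A $Z$ readout on qubit $t$ gives the pair of bits $(a,b)$ the weight
\begin{equation}
g_{ab}=\tr(OZ^a\rho Z^b).
\end{equation}
As the three angles vary, $\rho$ ranges over real pure states and $O$ over a spanning set of traceless observables.

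The four functions $g_{ab}$ are independent. A relation with coefficients $\nu_{ab}$ would make $\sum\nu_{ab}Z^a\rho Z^b$ a multiple of $I$ for all these $\rho$. This map multiplies the entry $\rho_{ij}$ by $\sum\nu_{ab}(-1)^{ai+bj}$. The states $\ket0$, $\ket1$ and $\ket+$ force all four multipliers to vanish, so $\nu=0$. Each $g_{ab}$ has degree at most one in each angle, so independence survives the substitution $(\alpha,\beta,\gamma)=(4x_t,16x_t,64x_t)$.

Finally, apply $R_y(2x_{k+1})$ to qubit $k+1$ and take $M=(I+Z_0Z_{k+1})Z_1\cdots Z_k$. By Eq.~\eqref{eq:paths},
\begin{equation}
f=\sum_{a,b:\ a_{k+1}=b_{k+1}}\Gamma_a\overline{\Gamma_b}\,\big(1+(-1)^{a_{k+1}}\cos2x_{k+1}\big)\prod_{t=1}^kg_{a_tb_t}(x_t).
\end{equation}
The functions of $y$ in this sum are independent. The slices therefore span $\V_1\circ\omega$, and $h_0(d)=H_k(d)$. \qed

\section{MSE lower bound}
\label{app:mse}

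This appendix proves Proposition~\ref{prop:mse}. Put $p=2k+1$ and assume $p\leq r$, since otherwise the bound is negative. Write $\E$ for the average over $x_0$. Let $c_j=\cos(2^jx_0)$, and let $g_j$ be the slice of $f$ against $\cos(2^jx_1)$. Bessel's inequality gives
\begin{equation}
\|f^*-f\|^2\geq2\,\E|c-g|^2.
\label{eq:bessel}
\end{equation}
By Lemma~\ref{lem:angles}, $g_j=F_j\circ\omega$, where $F_j$ is real and has degree at most one in each of $p$ angles.

\textit{Covering}: We use Warren's bound~\cite{warren} in the form of Ref.~\cite{gj}: $m\geq p$ real polynomials of degree at most $\Delta$ in $p$ variables take at most $(8e\Delta m/p)^p$ sign patterns in $\{-,0,+\}^m$. Clip $F(\omega)$ to $[-1,1]^r$ and round each entry down to a multiple of $1/r$. The result is determined by the signs of the $2r^2$ functions $F_j-i/r$ with $-r<i\leq r$. In the tangents of the half-angles, after clearing positive denominators, these are polynomials of degree at most $2p$.

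The rounded vectors thus form a set $\mathcal A\subset[-1,1]^r$ with $|\mathcal A|\leq(32er^2)^p$. Every clipped vector is within $1/r$ in each entry of some $a\in\mathcal A$. By continuity this includes the angles at which a tangent is infinite. Clipping does not increase the distance to $c$, so
\begin{equation}
|c-g|^2\geq\min_{a\in\mathcal A}|c-a|^2-4=|c|^2-2\max_{a\in\mathcal A}\big(a\cdot c-\tfrac12|a|^2\big)-4.
\label{eq:cover}
\end{equation}

\textit{Averaging}: A non-empty product of distinct $c_j$ has mean zero, since no signed sum of distinct powers of two vanishes. Convexity gives $e^{a_jc_j}\leq\cosh a_j+c_j\sinh a_j$, so $\E e^{a\cdot c}\leq\prod_j\cosh a_j\leq e^{|a|^2/2}$. By Jensen's inequality, the maximum in Eq.~\eqref{eq:cover} has mean at most $\ln|\mathcal A|$. With $\E|c|^2=r/2$, Eq.~\eqref{eq:bessel} gives
\begin{equation}
\|f^*-f\|^2\geq r-4p\ln(32er^2)-8\geq r-8p\ln(30r),
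\end{equation}
where the last step uses $32e<100$ and $\ln3>1$. \qed

\end{document}
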